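# Budget Drift in Successive Convex Approximation Based Off-Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive convex approximation based off-policy optimization (SCAOPO) algorithm learns a policy for an average-cost constrained Markov decision process (CMDP) from one running trajectory. We ask whether the costs actually paid on that trajectory stay within budget. Near a nondegenerate Karush–Kuhn–Tucker (KKT) point, we show that the cumulative excess cost after $N$ steps is an explicit drift plus an asymptotically Gaussian fluctuation, and that both are $o(\sqrt N)$. For step sizes $t^{-\kappa_1}$ and $t^{-\kappa_2}$, a nonzero drift dominates exactly when $2\kappa_1+\kappa_2\le2$. Its sign gives a sharp rule: SCAOPO can be tuned to meet all budgets eventually if and only if the constraints carry less than half of the variance of the Lagrangian cost. Otherwise every tuning overspends by unbounded amounts. Finally, a margin of order about $t^{-2/3}$ meets the budgets in either case, at a compensated regret of order $N^{1/3+\delta}$. The exponent $1/3$ cannot be improved in general.

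## I. Introduction

### A. Background

Constrained reinforcement learning minimizes a long-run cost while other long-run costs, such as energy or delay, are kept below given limits. Tian, Liu, Huang and Luo [1] designed SCAOPO for systems that must learn during operation. It estimates values and gradients from a sliding window of experiences, averages the estimates over time, and moves toward the solution of a convex quadratic surrogate problem. Their analysis concerns the limiting points of the policy parameter.

An operating system also pays for every learning step, and convergence to a feasible policy does not say whether the accumulated payments respect the limits. Even the optimal policy exceeds an active budget by amounts of order $\sqrt N$, through sampling noise alone. SCAOPO behaves differently, because the costs it pays are the data from which it builds its next constraint. This paper computes the effect of that feedback.

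### B. Related Works

Three groups of results bear on the question.

**Convex approximation methods:** SCAOPO builds on [2], [3], and its ball-shaped constraints resemble those of the deterministic moving balls method [4]. Solving a sampled subproblem is known to produce a biased direction, which Choudhary et al. [5] remove by multilevel sampling. Liu et al. [6] show that sampled constraints can displace the equilibria of augmented primal-dual dynamics, and restore KKT convergence by recursive averaging. We study the bias that remains after averaging. It vanishes in the limit, but its sum diverges.

**Local asymptotics:** Central limit theorems are available for two-timescale stochastic approximation with Markov noise [7] and for sequential quadratic programming with averaged gradients [8]. Stationary bias in two-timescale schemes is studied in [9]. These results describe the iterates. The drift found here is too small to appear in a central limit theorem for the iterates.

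**Regret and violation bounds:** For tabular average-cost CMDPs, [10] obtains $\tilde O(\sqrt N)$ regret with bounded expected violation under ergodicity. The work [11] obtains $\tilde O(\sqrt N)$ regret and realized violation under weak communication. We borrow three classical ideas: tightening the constraints [12], controlling cumulative cost by telescoping a feedback recursion [13], and the square-root tradeoff between buffer size and cost of Berry and Gallager [14].

### C. Contributions

- **An exact law for the realized budget:** We identify the almost sure drift and the limiting fluctuation of the cumulative constraint cost, including their constants. We know of no earlier result that determines the sign or leading term of this quantity for a stochastic convex approximation method.
- **A one-half rule:** We characterize the problems on which some choice of step sizes and surrogate curvatures keeps SCAOPO within budget.
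- **A correction with the best exponent:** A margin far below the statistical accuracy $t^{-1/2}$ meets all budgets eventually, and its cost has exponent arbitrarily close to the optimal value $1/3$.

Sections II and III give the model and the algorithm. Section IV states the results, Section V evaluates them on an example, and Section VI concludes. All proofs are in the appendices.

## II. Problem Formulation

At time $t\ge1$ the agent observes $s_t$, draws $a_t\sim\pi_{\theta_t}(\cdot|s_t)$, and moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$. Write $z_t=(s_t,a_t)$, and let $\mathcal F_t$ be the information available just before $a_t$ is drawn.

The cost vector is $C=(C_0,\dots,C_m)$, where each limit has already been subtracted from its constraint cost. Let $\mathbb E_\theta$ denote expectation for the stationary chain under $\pi_\theta$, and put $J(\theta)=\mathbb E_\theta[C(z_0)]$. The problem is
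$$\min_{\theta\in\Theta}J_0(\theta)\quad\text{s.t.}\quad J_i(\theta)\le0,\quad i=1,\dots,m.\tag{1}$$
Our object of study is the *realized excess cost*
$$V_{i,N}=\sum_{t=1}^NC_i(z_t).$$
Budget $i$ is met at time $N$ if $V_{i,N}\le0$.

**Assumption 1** *(Model).*

1. $\Theta\subset\mathbb R^n$ is compact and convex, the state and action spaces are Borel, and $C$ is bounded and measurable. Items 2–4 hold on an open convex neighborhood of $\Theta$.
2. The policies have positive densities with respect to a fixed measure. The score $\psi_\theta(z)=\nabla_\theta\log\pi_\theta(a|s)$ is bounded and Lipschitz in $\theta$, uniformly in $z$.
3. $J$ is twice continuously differentiable.
4. The state kernel $P_\theta$ has a stationary law $\mu_\theta$, and $\sup_{\theta,s}\|P_\theta^l(s,\cdot)-\mu_\theta\|_{TV}=O(\rho^l)$ for some $\rho\in(0,1)$.

Compared with the conditions used in [1], we add Lipschitz continuity of the score and continuity of the second derivatives.

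**Assumption 2** *(Nondegenerate KKT point).* The point $\theta^*\in\operatorname{int}\Theta$ is a KKT point of (1) with nonempty active set $I$ and multipliers $\lambda_i$. Set $\lambda_0=1$ and $L=\sum_{i=0}^m\lambda_iJ_i$.

1. The matrix $G$ with rows $\nabla J_i(\theta^*)^{\mathsf T}$, $i\in I$, has full row rank.
2. $\lambda_i>0$ for all $i\in I$.
3. $H=\nabla^2L(\theta^*)$ is positive definite on $\ker G$.

These are the standard second-order conditions, and they do not require convexity. We write $\Pi$ for the orthogonal projection onto $\ker G$.

To describe the noise, define
$$h_\theta(s)=\sum_{l\ge0}\big(\mathbb E_\theta[C(z_l)|s_0=s]-J(\theta)\big),\qquad \xi_\theta(z,s')=C(z)-J(\theta)+h_\theta(s')-h_\theta(s),$$
$$\Sigma(\theta)=\mathbb E_\theta[\xi_\theta\xi_\theta^{\mathsf T}],\qquad F(\theta)=\mathbb E_\theta[\psi_\theta\psi_\theta^{\mathsf T}].$$
Thus $\Sigma(\theta)$ is the long-run covariance of the costs and $F(\theta)$ is the Fisher information. Without an argument, both are evaluated at $\theta^*$. The vectors $\xi_t=\xi_{\theta_t}(z_t,s_{t+1})$ are bounded and satisfy $\mathbb E[\xi_t|\mathcal F_t]=0$.

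*Example 1 (Single-State Problem):* Let $\Theta$ be the closed unit disc and let $\sigma_0,\sigma_1\ge2$. There is one state. The action consists of three independent signs $a^{(0)},a^{(1)},a^{(2)}\in\{-1,1\}$ with respective means
$$\frac{|\theta|^2/2-\theta^{(1)}}{\sigma_0},\qquad\frac{\theta^{(1)}}{\sigma_1},\qquad\frac{\theta^{(2)}}2.$$
The costs are $C_0=\sigma_0a^{(0)}$ and $C_1=\sigma_1a^{(1)}$. Then $J_0=|\theta|^2/2-\theta^{(1)}$ and $J_1=\theta^{(1)}$. Both assumptions hold, with $\theta^*=0$, $\lambda_1=1$ and $L=|\theta|^2/2$.

## III. Algorithmic Framework

### A. Estimation of Values and Gradients

At time $t$, SCAOPO uses the latest $2T_t$ experiences. With $T=T_t$, it computes
$$\tilde J_t=\frac1{2T}\sum_{k=t-2T+1}^tC(z_k),\qquad\hat J_t=(1-\alpha_t)\hat J_{t-1}+\alpha_t\tilde J_t,$$
$$\tilde g_{i,t}=\frac1T\sum_{k=t-2T+1}^{t-T}\psi_{\theta_t}(z_k)\sum_{l=k}^{k+T-1}\big(C_i(z_l)-\hat J_{i,t}\big),\qquad\hat g_{i,t}=(1-\alpha_t)\hat g_{i,t-1}+\alpha_t\tilde g_{i,t}.$$
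The initial values $\theta_1\in\Theta$, $\hat J_0$ and $\hat g_{i,0}$ are arbitrary constants. The initial buffer is $\mathcal F_1$-measurable.

### B. Policy Update

Given curvatures $\varsigma_i>0$, the surrogate functions are
$$\bar J_{i,t}(\theta)=\hat J_{i,t}+\varepsilon_t+\hat g_{i,t}^{\mathsf T}(\theta-\theta_t)+\varsigma_i|\theta-\theta_t|^2.$$
The algorithm of [1] has $\varepsilon_t=0$. We use a positive margin $\varepsilon_t$ only in Theorem 3.

The *objective update* takes $\bar\theta_t$ to minimize $\bar J_{0,t}$ over $\Theta$ subject to $\bar J_{i,t}\le0$ for all $i\ge1$. If these constraints are inconsistent, the *feasible update* takes $\bar\theta_t$ to minimize $\max_{i\ge1}\bar J_{i,t}$ over $\Theta$. In both cases,
$$d_t=\bar\theta_t-\theta_t,\qquad\theta_{t+1}=\theta_t+\beta_td_t.$$

## IV. Budget Analysis

We write $X_t=\tilde O(a_t)$ if $X_t=O(a_t\log^pt)$ almost surely for a deterministic $p$. The bound is *uniform* if the implied constant is also deterministic.

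**Assumption 3** *(Step sizes, window and margin).* The sequences $\alpha_t,\beta_t\in(0,1]$, $T_t\ge1$ and $\varepsilon_t\ge0$ are deterministic. For all large $t$,
$$\alpha_t=t^{-\kappa_1},\qquad\beta_t=t^{-\kappa_2},\qquad T_t=\lceil K\log t\rceil,$$
where $\frac12<\kappa_1<\kappa_2<1$ and $K\log(1/\rho)\ge1$. Moreover, $\varepsilon_t=\tilde O(\alpha_t)$.

Apart from the endpoint $\kappa_2=1$, these are the power-law schedules suggested in [1]. Assumptions 1–3 are in force from now on. Put
$$\mathcal E=\{\theta^*\text{ is a limiting point of }(\theta_t)\},\qquad A_N=\sum_{t\le N}\alpha_tT_t\sim\frac{K}{1-\kappa_1}N^{1-\kappa_1}\log N.$$
Let $e_t$ collect the errors $e^J_t=\hat J_t-J(\theta_t)$ and $e^g_{i,t}=\hat g_{i,t}-\nabla J_i(\theta_t)$. Define
$$\bar\varsigma=\sum_{i=0}^m\lambda_i\varsigma_i,\qquad Be=-G^{\mathsf T}(GG^{\mathsf T})^{-1}e^J_I-\frac1{2\bar\varsigma}\,\Pi\sum_{i=0}^m\lambda_ie^g_i.$$

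Two lemmas describe the estimation errors.

**Lemma 1** *(Localization).* Almost surely, $e_t=\tilde O(\sqrt{\alpha_t}+\beta_t/\alpha_t)$. Almost surely on $\mathcal E$, every sufficiently late update is an objective update whose tight constraints are exactly those in $I$, and
$$\theta_t-\theta^*=\tilde O(\sqrt{\beta_t}),\qquad e_t=\tilde O(\sqrt{\alpha_t}),\qquad d_t=Be_t+\tilde O(\sqrt{\beta_t}).$$

**Lemma 2** *(Accumulated squared errors).* Almost surely on $\mathcal E$, for all $0\le i,j\le m$,
$$\frac1{A_N}\sum_{t\le N}e^g_{i,t}(e^g_{j,t})^{\mathsf T}\to\frac12\Sigma_{ij}F,\qquad\frac1{A_N}\sum_{t\le N}|e^J_t|^2\to0.$$

They are proved in Appendices A and B. Now set $\phi=\operatorname{tr}(\Pi F)$, $\sigma^2=\lambda^{\mathsf T}\Sigma\lambda$, and
$$b_i=\frac{\phi}{8\bar\varsigma^{\,2}}\Big(2\bar\varsigma\,(\Sigma\lambda)_i-\varsigma_i\sigma^2\Big).\tag{2}$$
Let $Z_0=0$ and $Z_t=(1-\beta_t)Z_{t-1}+\xi_t$.

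**Theorem 1** *(Law of the realized budget).* Almost surely on $\mathcal E$, each inactive constraint satisfies $V_{i,N}/N\to J_i(\theta^*)<0$, and each $i\in I$ satisfies
$$V_{i,N}=(b_i+o(1))A_N-\sum_{t\le N}\varepsilon_t+Z_{i,N}+o(\beta_N^{-1/2}),\tag{3}$$
$$J_i(\theta_{N+1})=-\beta_NZ_{i,N}+o(\beta_N^{1/2}).\tag{4}$$
Here $Z_{i,N}=O(\sqrt{\log N/\beta_N})$ almost surely. Conditionally on any event of positive probability contained in $\mathcal E$, we have $\sqrt{\beta_N}Z_{i,N}\Rightarrow\mathcal N(0,\Sigma_{ii}/2)$.

In particular, for $\varepsilon_t=0$ and $i\in I$, the following hold on $\mathcal E$.

1. If $2\kappa_1+\kappa_2\le2$, then almost surely
$$\frac{V_{i,N}}{N^{1-\kappa_1}\log N}\to\frac{Kb_i}{1-\kappa_1}.$$
2. If $2\kappa_1+\kappa_2>2$, then $N^{-\kappa_2/2}V_{i,N}\Rightarrow\mathcal N(0,\Sigma_{ii}/2)$. If also $\Sigma_{ii}>0$, then almost surely $\limsup V_{i,N}=+\infty$ and $\liminf V_{i,N}=-\infty$.

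Appendix C contains the proof. The first term of (2) is a form of the optimizer's curse [15]. The surrogate problem moves along noisy tangent directions and credits itself with a saving in constraint cost that does not exist. The second term is the protection supplied by $\varsigma_i|d_t|^2$. The Hessians of the true costs do not enter.

By (4), when $\Sigma_{ii}>0$ the current policy violates constraint $i$ with conditional probability tending to $1/2$. This is so even when $V_{i,N}\to-\infty$.

One might expect a large enough $\varsigma_i$ to force $b_i<0$. However, increasing $\varsigma_i$ also shortens $d_t$, and the next result shows the limit of this remedy. When $\sigma^2>0$, define the *variance shares*
$$r_i=\frac{\lambda_i(\Sigma\lambda)_i}{\lambda^{\mathsf T}\Sigma\lambda},\qquad\sum_{i=0}^mr_i=1.$$
They depend on the problem and on $\theta^*$, but not on the tuning.

**Theorem 2** *(One-half rule).* Let $\varepsilon_t=0$ and $\phi\sigma^2>0$.

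1. If $\sum_{i\in I}\max(r_i,0)<\frac12$, there are curvatures $\varsigma_i$ with the following property. Whenever $2\kappa_1+\kappa_2\le2$, almost surely on $\mathcal E$ we have $V_{i,N}\to-\infty$ for all $i\ge1$.
2. If $\sum_{i\in I}\max(r_i,0)\ge\frac12$, then for all curvatures and all schedules in Assumption 3, some $i\in I$ has $\limsup V_{i,N}=+\infty$ almost surely on $\mathcal E$.

For $I=\{1\}$, the first case holds exactly when $\lambda_1^2\Sigma_{11}<\Sigma_{00}$.

The proof is in Appendix D. With one active constraint, SCAOPO can therefore be tuned to meet its budget exactly when the objective is noisier than the constraint valued at its multiplier.

We next ask what it costs to meet the budgets. Even under $\pi_{\theta^*}$ the realized objective has fluctuations of order $\sqrt N$. We therefore use the *compensated regret*
$$R_N=\sum_{t\le N}\big(C_0(z_t)-J_0(\theta^*)-\lambda^{\mathsf T}\xi_t\big).$$
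Only a zero-mean martingale has been removed, so $\mathbb ER_N$ is the usual expected regret relative to $\theta^*$.

**Theorem 3** *(Cost of meeting the budgets).*

1. Fix $\delta\in(0,\frac16)$. Take $\kappa_1=\frac23-\delta$, $\kappa_2=\frac23$, $\varepsilon_t=\alpha_t\log^2t$, and any curvatures. Almost surely on $\mathcal E$, we have $V_{i,N}\to-\infty$ for all $i\ge1$, and $R_N=\tilde O(N^{1/3+\delta})$.
2. In Example 1, let $\theta_t\in\Theta$ be any $\mathcal F_t$-measurable choices, possibly made with knowledge of the model. Almost surely on $\{\sup_NV_{1,N}<\infty\}$,
$$\limsup_NN^{-1/3}R_N\ge\tfrac12\sigma_1^{4/3}.$$

This is also proved in Appendix D. Part 2 is a pathwise form of the tradeoff in [14].

A nonconvex problem may have several attracting KKT points, which is why the results are stated on $\mathcal E$. For convex problems this restriction disappears, as Appendix E shows.

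**Proposition 1.** If $J_0,\dots,J_m$ are convex on $\Theta$, then $\mathbb P(\mathcal E)=1$ for every initial point.

**Remark 1** *(Scope and comparison).* We do not use the convergence theorem of [1]. Our bounds lie below the $\sqrt N$ scale of [10], [11], and they apply to general state spaces and parameterized policies. Unlike those bounds, they are asymptotic, pathwise and specific to a nondegenerate point. We claim no finite-time or expected-regret bound. When $b_i=0$, Theorem 1 does not identify the next term of the drift.

## V. Results for Example 1

Example 1 is convex, so all conclusions hold with probability one. Here $\Sigma=\operatorname{diag}(\sigma_0^2,\sigma_1^2)$ and $\Pi=\operatorname{diag}(0,1)$. The second coordinate of the score at $\theta^*$ is $a^{(2)}/2$, so $\phi=1/4$ and
$$b_1=\frac{2\varsigma_0\sigma_1^2+\varsigma_1(\sigma_1^2-\sigma_0^2)}{32(\varsigma_0+\varsigma_1)^2}.$$
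Take $\varsigma_0=\varsigma_1=1$ and $\sigma_1=2$. For the two exponent pairs used in the experiments of [1], Theorem 1 gives the following.

| $(\kappa_1,\kappa_2)$ | $\sigma_0$ | Behavior of $V_{1,N}$ |
|---|---|---|
| $(0.6,0.8)$ | $2$ | $V_{1,N}\sim\frac{5K}{32}N^{0.4}\log N$ |
| $(0.6,0.8)$ | $4$ | $V_{1,N}\sim-\frac{5K}{64}N^{0.4}\log N$ |
| $(0.6,0.9)$ | any | $N^{-0.45}V_{1,N}\Rightarrow\mathcal N(0,2)$ |

The first two rows have identical functions $J_0$ and $J_1$. Adding noise to the objective alone changes permanent overspending into permanent compliance. The pair $(0.6,0.8)$ lies exactly on the critical line, where the logarithmic window makes the drift dominant. The experiments of [1] use fixed windows and batches, so the table is not a prediction for those runs.

## VI. Conclusion

The feedback in SCAOPO removes the $\sqrt N$ fluctuation from the realized constraint costs and exposes a smaller drift caused by gradient noise. We computed this drift and showed that it can be made negative for all constraints exactly when their positive variance shares sum to less than one half. A small margin meets the budgets without that condition, with a regret exponent arbitrarily close to the best possible one. Fixed windows and degenerate KKT points are not covered.

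## Appendix A: Proof of Lemma 1

### A. Auxiliary Results

The bounded score makes $\pi_\theta$ and $P_\theta$ Lipschitz in total variation. The identity
$$\mu_\theta-\mu_{\theta'}=\sum_{l\ge0}\mu_{\theta'}(P_\theta-P_{\theta'})P_\theta^l$$
gives the same for $\mu_\theta$. The function $h_\theta$ is bounded and $\mu_\theta h_\theta=0$. For $f=h_\theta-h_{\theta'}$, both $f-P_\theta f$ and $\mu_\theta f$ are $O(|\theta-\theta'|)$. Since $f=\mu_\theta f+\sum_lP_\theta^l(f-P_\theta f)$, the function $h_\theta$ is Lipschitz in $\theta$, uniformly in $s$. In particular, $\Sigma(\cdot)$ and $F(\cdot)$ are continuous.

The score has conditional mean zero given the state. The policy gradient theorem [16] then reads
$$\nabla J_i(\theta)=\sum_{l\ge0}\mathbb E_\theta[\psi_\theta(z_0)C_i(z_l)],\tag{5}$$
and the $l$-th term is $O(\rho^l)$.

We often use the following *comparison principle*. Let $\gamma_t$ be $\alpha_t$ or $\beta_t$, let $c>0$, and let $f_t=t^a\log^pt$ with real $a,p$. If $0\le p_{t+1}\le(1-c\gamma_t)p_t+O(\gamma_tf_t)$ for large $t$, then $p_t=O(f_t)$. This follows by induction, because $f_{t+1}/f_t=1+o(\gamma_t)$.

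**Lemma 3.** Let $X_t$ be $\mathcal F_{t+1}$-measurable with $|X_t|\le D_t$. Let the bounds $D_t$, the lags $\ell_t=O(\log t)$ and the weights $W_{N,t}$ be deterministic. With $\mathcal F_k=\mathcal F_1$ for $k<1$,
$$\sum_{t\le N}W_{N,t}\big(X_t-\mathbb E[X_t|\mathcal F_{t-\ell_t}]\big)=\tilde O\Big(\big(\textstyle\sum_{t\le N}|W_{N,t}|^2D_t^2\big)^{1/2}\Big).$$

*Proof.* Write the centered variable as
$$\sum_{r=0}^{\ell_t}\big(\mathbb E[X_t|\mathcal F_{t+1-r}]-\mathbb E[X_t|\mathcal F_{t-r}]\big).$$
For fixed $r$ these terms are martingale differences in $t$, bounded by $2D_t$. Apply Azuma's inequality to each of the $O(\log N)$ values of $r$, and then the Borel–Cantelli lemma. ∎

The next lemma is the auxiliary trajectory argument of [17], which is also used in [1].

**Lemma 4.** Let $t-6T_t\le k\le t-T_t$. Given $\mathcal F_k$, the law of $(z_{k+T_t},\dots,z_t)$ is uniformly within $\tilde O(\beta_t)$, in total variation, of the stationary law under $\theta_k$.

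*Proof.* Couple the trajectory with one whose parameter is frozen at $\theta_k$. Each of the $O(T_t)$ steps breaks the coupling with probability $O(T_t\beta_t)$. After $T_t$ steps the frozen chain is within $O(\rho^{T_t})=O(1/t)$ of stationarity. ∎

### B. Tracking Errors

Let $Y(\theta)=(J(\theta),\nabla J_0(\theta),\dots,\nabla J_m(\theta))$ and $X_t=(\tilde J_t,\tilde g_t)-Y(\theta_t)$. The sequence $\hat J_t$ is bounded and has increments $O(\alpha_t)$, and $X_t=O(T_t)$.

For $k=t-3T_t$, replace $(\theta_t,\hat J_t)$ in $X_t$ by the $\mathcal F_k$-measurable pair $(\theta_k,\hat J_{k-1})$. This changes $X_t$ by $\tilde O(\alpha_t)$ uniformly. By (5), the resulting expression has stationary mean $O(\rho^{T_t})$ for every value of the baseline $\hat J_{k-1}$. Lemma 4 gives
$$\mathbb E[X_t|\mathcal F_{t-3T_t}]=\tilde O(\alpha_t)\quad\text{uniformly.}\tag{6}$$

Call deterministic weights $W_{t,k}$ *$\gamma_t$-flat* if:

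- $\sum_{k\le t}|W_{t,k}|=O(1)$;
- $|W_{t,k}|=O(\gamma_t)$ for $k>t/2$;
- $\max_{k\le t/2}|W_{t,k}|$ decays faster than every power of $t$.

For such weights, (6) and Lemma 3 give
$$\sum_{k\le t}W_{t,k}X_k=\tilde O(\sqrt{\gamma_t}+\alpha_t).\tag{7}$$

Decompose $e_t=u_t+v_t$, where $u_0=0$ and
$$u_t=(1-\alpha_t)u_{t-1}+\alpha_tX_t,\qquad v_t=(1-\alpha_t)\big(v_{t-1}+Y(\theta_{t-1})-Y(\theta_t)\big).$$
We have $u_t=\sum_ka_{t,k}X_k$, and the weights $a_{t,k}=\alpha_k\prod_{l=k+1}^t(1-\alpha_l)$ are $\alpha_t$-flat. Hence $u_t=\tilde O(\sqrt{\alpha_t})$. Also,
$$|v_t|\le(1-\alpha_t)|v_{t-1}|+O(\beta_t|d_{t-1}|).\tag{8}$$
Since $d_t$ is bounded, $v_t=O(\beta_t/\alpha_t)$. This proves the first claim.

### C. Local Form of the Update

Consider the following equations in $d$ and $(\hat\lambda_i)_{i\in I}$:
$$\hat g_0+2\varsigma_0d+\sum_{i\in I}\hat\lambda_i(\hat g_i+2\varsigma_id)=0,\qquad\hat J_i+\varepsilon+\hat g_i^{\mathsf T}d+\varsigma_i|d|^2=0\quad(i\in I).\tag{9}$$
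At $(\hat J,\hat g)=Y(\theta^*)$ and $\varepsilon=0$ they have the solution $(0,\lambda_I)$. The Jacobian there is
$$\begin{pmatrix}2\bar\varsigma\,\mathrm{Id}&G^{\mathsf T}\\G&0\end{pmatrix},$$
which is invertible. The implicit function theorem gives a smooth local solution. Linearizing (9) shows that the derivative of $d$ with respect to $(\hat J,\hat g)$ is $B$.

Let $x_t=\theta_t-\theta^*$. When $x_t$, $e_t$ and $\varepsilon_t$ are small, this solution has positive multipliers, satisfies the other surrogate constraints strictly, and has $\theta_t+d\in\operatorname{int}\Theta$. By strong convexity it is the objective update. Thus
$$d_t=-Mx_t+Be_t+o(|x_t|)+O(|e_t|^2+\varepsilon_t),\qquad M=\mathrm{Id}-\Pi+\frac{\Pi H}{2\bar\varsigma}.\tag{10}$$

Relative to $(\ker G)^\perp\oplus\ker G$, the matrix $M$ is block triangular with positive definite diagonal blocks. By Lyapunov's theorem, there are a norm $\|\cdot\|$ and $c>0$ such that $\|\mathrm{Id}-\beta M\|\le1-3c\beta$ for small $\beta$.

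In a small fixed ball around $\theta^*$, (10) now gives
$$\|x_{t+1}\|\le(1-2c\beta_t)\|x_t\|+o(\beta_t).$$
The ball is therefore invariant at late times. On $\mathcal E$ it is visited at arbitrarily late times, so $x_t\to0$. This also proves the claim about the updates.

### D. Rates

Let $\bar x_1=0$ and $\bar x_{t+1}=(\mathrm{Id}-\beta_tM)\bar x_t+\beta_tBu_t$. Then $\bar x_{t+1}=\sum_kW_{t,k}X_k$, where
$$W_{t,k}=\sum_{l=k}^t\Phi_{t,l}\,\beta_l\,a_{l,k}B,\qquad\Phi_{t,l}=\prod_{r=l+1}^t(\mathrm{Id}-\beta_rM).$$
These weights are $\beta_t$-flat:

- Their total norm is $O(\sum_l\|\Phi_{t,l}\|\beta_l)=O(1)$.
- For $k>t/2$, we have $|W_{t,k}|=O(\beta_k\alpha_k/\alpha_t)=O(\beta_t)$.
- For $k\le t/2$, the factor $\Phi_{t,l}$ is superpolynomially small when $l\le3t/4$, and $a_{l,k}$ is so when $l>3t/4$.

Since $2\kappa_1>\kappa_2$, (7) gives $\bar x_t=\tilde O(\sqrt{\beta_t})$. On $\mathcal E$, (10) then yields
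$$\|x_{t+1}-\bar x_{t+1}\|\le(1-2c\beta_t)\|x_t-\bar x_t\|+\beta_t\big(O(|v_t|)+\tilde O(\sqrt{\beta_t})\big).\tag{11}$$

Put $\Delta=\kappa_2-\kappa_1$. Suppose that $d_t=\tilde O(t^{-\gamma})$, which is true for $\gamma=0$. Then (8), (11) and (10) give, in that order,
$$v_t=\tilde O(t^{-\gamma-\Delta}),\qquad x_t=\tilde O(t^{-\gamma-\Delta}+\sqrt{\beta_t}),\qquad d_t=\tilde O(t^{-\gamma-\Delta}+\sqrt{\alpha_t}).$$
After finitely many repetitions we may take $\gamma=\kappa_1/2$. Then $v_t$ and $x_t$ are both $\tilde O(\sqrt{\beta_t})$, and the remaining claims follow from (10). ∎

## Appendix B: Proof of Lemma 2

Fix a test vector $\nu=(\nu^J,\nu_0,\dots,\nu_m)$, and put
$$\Gamma(\theta)=\sum_{i,j}\Sigma_{ij}(\theta)\,\nu_i^{\mathsf T}F(\theta)\nu_j.$$
In this appendix $X_t$ and $u_t$ stand for the scalars $\nu^{\mathsf T}X_t$ and $\nu^{\mathsf T}u_t$. On $\mathcal E$, replacing $e_t$ by $u_t$ changes the sums in the lemma by $\tilde O(N\sqrt{\alpha_N\beta_N})=o(A_N)$. By polarization, it suffices to prove
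$$2\sum_{t\le N}u_t^2=(\Gamma(\theta^*)+o(1))A_N.\tag{12}$$

*Step 1: Reduction to short windows.* Squaring the recursion for $u_t$ and dividing by $\alpha_t$ gives
$$2u_{t-1}^2=\frac{u_{t-1}^2-u_t^2}{\alpha_t}+2u_{t-1}X_t+\alpha_tX_t^2+\tilde O(\alpha_t^{3/2}).$$
By summation by parts, the first term on the right sums to $\tilde O(1)$. With $\ell=3T_t$, unrolling the recursion gives
$$u_{t-1}=c_tu_{t-\ell-1}+\alpha_t\sum_{r=1}^\ell X_{t-r}+\tilde O(\alpha_t^2),$$
where $c_t\in[0,1]$ is deterministic.

The variable $u_{t-\ell-1}$ is $\mathcal F_{t-\ell}$-measurable. Truncate it at $\sqrt{\alpha_t}\log^pt$, with $p$ so large that almost surely only finitely many terms change. Lemma 3 and (6) then give
$$\sum_{t\le N}c_tu_{t-\ell-1}X_t=\tilde O\Big(\sqrt{N\alpha_N}+\sum_{t\le N}\alpha_t^{3/2}\Big)=o(A_N).$$

Let $S_t=X_t^2+2X_t\sum_{r=1}^{3T_t}X_{t-r}$, which is uniformly $\tilde O(1)$. Since $\sum\alpha_t^2<\infty$, another application of Lemma 3 yields
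$$2\sum_{t\le N}u_t^2=\sum_{t\le N}\alpha_t\,\mathbb E[S_t|\mathcal F_{t-6T_t}]+o(A_N).\tag{13}$$

*Step 2: Freezing the parameters.* There are $O(\log^2N)$ times $t\le N$ for which the window length changes during $[t-3T_t,t]$. They contribute $\tilde O(1)$ to (13).

For any other $t$, put $T=T_t$, $\theta=\theta_{t-6T}$ and $\chi=\hat J_{t-6T-1}$. Let $\bar X$ be the stationary sequence given by the formula for $X$, with parameter $\theta$, baseline $\chi$, window $T$, and samples from the stationary chain under $\theta$. Freezing the parameters as in (6) and applying Lemma 4 gives
$$\mathbb E[S_t|\mathcal F_{t-6T}]=\sum_{|r|\le3T}\mathbb E_\theta[\bar X_0\bar X_r]+\tilde O(\alpha_t).$$

For a stationary sequence $\zeta$, define the seminorm
$$\|\zeta\|_*=\limsup_{N\to\infty}\Big(N^{-1}\operatorname{Var}\sum_{k\le N}\zeta_k\Big)^{1/2}.$$
When the covariances are summable, $\|\zeta\|_*^2$ is their sum over all lags. The mean of $\bar X$ is $O(\rho^T)$, and its covariance at lag $r>3T$ is $O(T^2\rho^{r-2T})$. Therefore
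$$\mathbb E[S_t|\mathcal F_{t-6T}]=\|\bar X\|_*^2+o(1).\tag{14}$$
By Lemma 1, $T|\chi-J(\theta)|\le1$ for all large $t$.

*Step 3: The stationary variance.* We show that, uniformly over $\theta$ and over $\chi$ with $T|\chi-J(\theta)|\le1$,
$$\|\bar X\|_*^2=T\,\Gamma(\theta)+O(T^{3/4}).\tag{15}$$
In this step $\psi_k$, $\xi_k$, $h$ and $J$ refer to the stationary chain under $\theta$.

For fixed $T$, shifts and moving averages change partial sums by bounded amounts, so they can be removed without changing $\|\cdot\|_*$. The value coordinates then reduce to $(\nu^J)^{\mathsf T}C(z_k)$, whose seminorm is $O(1)$ by geometric mixing. The $i$-th gradient block reduces to
$$\psi_k\sum_{l=k}^{k+T-1}(C_i(z_l)-\chi_i)=\psi_k\sum_{l=k+1}^{k+T-1}\xi_{i,l}+\psi_k\big(\xi_{i,k}+h_i(s_k)+T(J_i-\chi_i)\big)-\psi_kh_i(s_{k+T}).\tag{16}$$

The second term is a bounded function of $(z_k,s_{k+1})$, so its seminorm is $O(1)$.

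The third term has mean $O(\rho^T)$, because $\mu_\theta h=0$. Its covariance at lag $1\le r\le T$ is $O(\rho^r)$, as one sees by conditioning the last factor $h_i(s_{T+r})$ on $\mathcal F_{T+1}$. At lag $r>T$ the covariance is $O(\rho^{r-T})$. Its seminorm is therefore also $O(1)$.

Now pair the first terms of (16) with the vectors $\nu_i$ and regroup them by $l$. This gives the stationary martingale differences
$$\sum_i\xi_{i,l}\,\nu_i^{\mathsf T}\Psi_l,\qquad\Psi_l=\sum_{k=l-T+1}^{l-1}\psi_k.$$
Writing $\Sigma_{ij}(\theta,s)=\mathbb E_\theta[\xi_{i,0}\xi_{j,0}|s_0=s]$, their squared seminorm is
$$\sum_{i,j}\mathbb E_\theta\big[\Sigma_{ij}(\theta,s_l)\,(\nu_i^{\mathsf T}\Psi_l)(\nu_j^{\mathsf T}\Psi_l)\big].$$

The scores are martingale differences. Hence $\Psi_l$ has $L^2$ norm $O(T^{1/2})$, and the sum of its last $\lceil\sqrt T\rceil$ terms has $L^2$ norm $O(T^{1/4})$. Deleting those terms changes the expression by $O(T^{3/4})$. Given the remaining scores, the conditional mean of $\Sigma_{ij}(\theta,s_l)$ is $\Sigma_{ij}(\theta)+O(\rho^{\sqrt T})$. The sum of the remaining scores has covariance $(T-O(\sqrt T))F(\theta)$.

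The squared seminorm of the first terms is thus $T\Gamma(\theta)+O(T^{3/4})$, and the triangle inequality gives (15). Since $\theta_t\to\theta^*$ on $\mathcal E$ and $\Gamma$ is continuous, (13)–(15) prove (12). ∎

## Appendix C: Proof of Theorem 1

The definition of $\xi_t$ and the Lipschitz continuity of $h_\theta$ give
$$\sum_{t\le N}C(z_t)=\sum_{t\le N}J(\theta_t)+\sum_{t\le N}\xi_t+O(N^{1-\kappa_2}).\tag{17}$$
The martingale is $\tilde O(\sqrt N)$, which settles the inactive constraints. From now on fix $i\in I$, work on $\mathcal E$, and write $j_t=J_i(\theta_t)=\tilde O(\sqrt{\beta_t})$.

*Step 1: The drift.* Put $q_t=-(e^g_{i,t})^{\mathsf T}d_t-\varsigma_i|d_t|^2=\tilde O(\alpha_t)$. By Lemma 1, replacing $d_t$ by $Be_t$ changes $\sum_{t\le N}q_t$ by $o(A_N)$. By Lemma 2 and the Cauchy–Schwarz inequality, the terms containing $e^J_t$ also contribute $o(A_N)$. Lemma 2 evaluates the rest:
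$$\frac1{A_N}\sum_{t\le N}q_t\to\frac1{2\bar\varsigma}\cdot\frac{(\Sigma\lambda)_i\phi}2-\frac{\varsigma_i}{4\bar\varsigma^{\,2}}\cdot\frac{\sigma^2\phi}2=b_i.\tag{18}$$

*Step 2: From payments to estimates.* In $\sum_{t\le N}\tilde J_{i,t}$, the cost $C_i(z_k)$ has total weight one unless $k$ is within $O(\log N)$ of an endpoint or of a change in the window length. There are $O(\log^2N)$ exceptional indices, each of weight $O(\log N)$. Hence this sum equals $V_{i,N}+\tilde O(1)$.

We also have $\tilde J_{i,t}=\hat J_{i,t-1}+(\hat J_{i,t}-\hat J_{i,t-1})/\alpha_t$ and $\hat J_{i,t}=\tilde O(\sqrt{\alpha_t})$. Summation by parts gives
$$V_{i,N}=\sum_{t\le N}\hat J_{i,t}+\tilde O(\alpha_N^{-1/2}).\tag{19}$$

*Step 3: Telescoping.* For large $t$ the surrogate constraint is tight, so $\nabla J_i(\theta_t)^{\mathsf T}d_t=q_t-\varepsilon_t-\hat J_{i,t}$. Taylor's formula gives
$$\hat J_{i,t}=q_t-\varepsilon_t-\frac{j_{t+1}-j_t}{\beta_t}+\tilde O(\alpha_t\beta_t).$$
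The error is summable. Let $U_N=V_{i,N}-\sum_{t\le N}(q_t-\varepsilon_t)$ and $\delta_t=\beta_t^{-1}-\beta_{t-1}^{-1}$. Summing and using (19),
$$U_N=-\frac{j_{N+1}}{\beta_N}+\sum_{t=2}^Nj_t\delta_t+\tilde O(\alpha_N^{-1/2}).\tag{20}$$

Since $\delta_t=O(t^{\kappa_2-1})$, (20) first gives $U_N=\tilde O(\beta_N^{-1/2})$. It follows that $V_{i,N}=o(\sqrt N)$, and then (17) shows that $\sum_{t\le N}j_t=\tilde O(\sqrt N)$.

As $\delta_{t+1}-\delta_t=O(t^{\kappa_2-2})$, summation by parts improves the bound on the middle term of (20) to $\tilde O(N^{\kappa_2-1/2})$. Because $\kappa_1<\kappa_2<1$, there is $\eta>0$ such that
$$j_{N+1}=-\beta_NU_N+O(\beta_N^{1/2}N^{-\eta}).\tag{21}$$

Set $U'_t=U_t+h_{\theta_{t+1},i}(s_{t+1})$. By the definition of $\xi_t$,
$$U'_t-U'_{t-1}=j_t+\xi_{i,t}+\tilde O(\alpha_t).$$
Insert (21), use $\kappa_1>\kappa_2/2$, and decrease $\eta$ if necessary. This gives
$$U'_t=(1-\beta_t)U'_{t-1}+\xi_{i,t}+O(\beta_t^{1/2}t^{-\eta}).$$
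The comparison principle yields $U'_t-Z_{i,t}=O(\beta_t^{-1/2}t^{-\eta})$. Together with (18) and (21), this proves (3) and (4).

*Step 4: The fluctuation.* Write $Z_{i,N}=\sum_k\omega_{N,k}\xi_{i,k}$, where $\omega_{N,k}=\prod_{l=k+1}^N(1-\beta_l)$. The sum $\Omega_N=\sum_k\omega_{N,k}^2$ satisfies $\Omega_N=(1-\beta_N)^2\Omega_{N-1}+1$, so $\beta_N\Omega_N\to1/2$. Azuma's inequality and the Borel–Cantelli lemma give the almost sure bound on $Z_{i,N}$.

For the limit law we use the standard characteristic function argument for martingales. Terms with $k\le N/2$ are negligible. For $N/2<k\le N$, put $\zeta_{N,k}=\sqrt{\beta_N}\,\omega_{N,k}\xi_{i,k}$ and
$$Q_N=\sum_k\mathbb E[\zeta_{N,k}^2|\mathcal F_k]=\beta_N\sum_k\omega_{N,k}^2\,\Sigma_{ii}(\theta_k,s_k).$$
By Lemmas 3 and 4, replacing $\Sigma_{ii}(\theta_k,s_k)$ by $\Sigma_{ii}(\theta_{k-T_k})$ changes $Q_N$ by $\tilde O(\sqrt{\beta_N})$. Thus $Q_N\to\Sigma_{ii}/2$ on $\mathcal E$. Also, $Q_N$ is uniformly bounded on the whole probability space.

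Fix a real $\tau$. Taylor expansion gives, uniformly,
$$\Lambda_N:=\prod_k\mathbb E[e^{\mathrm i\tau\zeta_{N,k}}|\mathcal F_k]=\exp\big(-\tau^2Q_N/2+O(\sqrt{\beta_N})\big).$$
Hence $\Xi_N=\Lambda_N^{-1}\exp(\mathrm i\tau\sum_k\zeta_{N,k})$ is uniformly bounded. By successive conditioning, it has mean one given $\mathcal F_{\lfloor N/2\rfloor}$.

Let $\mathcal D\subset\mathcal E$ be any event. The martingale $\mathbb P(\mathcal D|\mathcal F_t)$ converges in $L^1$, and $\Xi_N$ is $\mathcal F_{N+1}$-measurable. Therefore $\mathbb E[1_{\mathcal D}\Xi_N]\to\mathbb P(\mathcal D)$. Since $\Lambda_N\to e^{-\tau^2\Sigma_{ii}/4}$ on $\mathcal D$, bounded convergence gives
$$\mathbb E\big[1_{\mathcal D}\,e^{\mathrm i\tau\sqrt{\beta_N}Z_{i,N}}\big]\to\mathbb P(\mathcal D)\,e^{-\tau^2\Sigma_{ii}/4}.$$
This is the conditional central limit theorem.

*Step 5: The two regimes.* If $2\kappa_1+\kappa_2\le2$, then $\sqrt{\log N/\beta_N}=o(A_N)$, including in the case of equality. This proves item 1.

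Otherwise $A_N=o(\beta_N^{-1/2})$, so $\sqrt{\beta_N}V_{i,N}$ has the same conditional limit as $\sqrt{\beta_N}Z_{i,N}$. Suppose that $\Sigma_{ii}>0$ and that $\mathcal D=\mathcal E\cap\{\sup_NV_{i,N}<\infty\}$ has positive probability. Conditionally on $\mathcal D$, the limit law would be supported on $(-\infty,0]$, a contradiction. The lower limit is treated in the same way. ∎

## Appendix D: Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

For $i\in I$, put $w_i=\lambda_i\varsigma_i/\bar\varsigma$. Then $w_i>0$ and $\sum_{i\in I}w_i<1$. Every such vector is attained, by taking $\varsigma_i=w_i/\lambda_i$ and $\varsigma_0=1-\sum_{i\in I}w_i$. Formula (2) becomes
$$b_i=\frac{\phi\sigma^2}{8\bar\varsigma\lambda_i}(2r_i-w_i).$$

In the first case we can choose $w_i>2\max(r_i,0)$ for all $i\in I$. All $b_i$ are then negative, and Theorem 1 applies.

In the second case, every tuning satisfies
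$$\sum_{i\in I:\,r_i>0}(2r_i-w_i)>0.$$
So some $i\in I$ has both $r_i>0$ and $b_i>0$. Since $\Sigma$ is positive semidefinite, $r_i>0$ forces $\Sigma_{ii}>0$. Either regime of Theorem 1 now gives $\limsup V_{i,N}=+\infty$.

For $I=\{1\}$, the last claim follows from $(2r_1-1)\sigma^2=\lambda_1^2\Sigma_{11}-\Sigma_{00}$. ∎

### B. Proof of Theorem 3

*Part 1.* The sum $\sum_{t\le N}\varepsilon_t$ has order $N^{1/3+\delta}\log^2N$ and dominates every other term of (3). Hence $V_{i,N}\sim-\sum_{t\le N}\varepsilon_t$ for $i\in I$. Theorem 1 also covers the inactive constraints.

Multiplying (17) by $\lambda^{\mathsf T}$ and using $L(\theta^*)=J_0(\theta^*)$ gives
$$R_N=\sum_{t\le N}\big(L(\theta_t)-L(\theta^*)\big)-\sum_{i\in I}\lambda_iV_{i,N}+O(N^{1/3}).$$
Since $\nabla L(\theta^*)=0$, Lemma 1 bounds the first sum by $\tilde O(N\beta_N)=\tilde O(N^{1/3})$.

*Part 2.* Write $V_N=V_{1,N}$. In Example 1 we have $h_\theta=0$, so for every algorithm
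$$R_N=\tfrac12\sum_{t\le N}|\theta_t|^2-V_N.$$
Consider a path with $\sup_NV_N<\infty$ and $\limsup N^{-1/3}R_N<\eta<\infty$. Then $\eta>0$, and for large $N$,
$$\max_{t\le N}|V_t|\le\eta N^{1/3},\qquad\sum_{t\le N}|\theta_t|^2\le2\eta N^{1/3}.$$
Since $C_1^2=\sigma_1^2$,
$$V_N^2=\sigma_1^2N+2\sum_{t\le N}V_{t-1}J_1(\theta_t)+2\sum_{t\le N}V_{t-1}\xi_{1,t}.$$

On the paths considered, $\sum_tV_{t-1}^2/t^2<\infty$. The martingale $\sum_tV_{t-1}\xi_{1,t}/t$ therefore converges almost surely on them, and Kronecker's lemma makes the last sum $o(N)$.

By $|J_1(\theta)|\le|\theta|$ and the Cauchy–Schwarz inequality, the middle term is at most $(2\eta)^{3/2}N$ in absolute value. Since $V_N^2=o(N)$, we obtain $\sigma_1^2\le(2\eta)^{3/2}$. This proves the claim. ∎

## Appendix E: Proof of Proposition 1

By Lemma 1, $e_t\to0$ almost surely. Convexity and Taylor's formula give a constant $c$ such that, for all $i$, $\theta^\circ\in\Theta$ and $\tau\in[0,1]$,
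$$\bar J_{i,t}\big(\theta_t+\tau(\theta^\circ-\theta_t)\big)\le(1-\tau)J_i(\theta_t)+\tau J_i(\theta^\circ)+c\tau^2+o(1),\tag{22}$$
$$J_i(\theta_{t+1})\le(1-\beta_t)J_i(\theta_t)+\beta_t\big(\bar J_{i,t}(\bar\theta_t)+o(1)\big).\tag{23}$$
By Assumption 2 and convexity, $\theta^*$ is the unique optimum, and there are strictly feasible points $\theta^\circ$ arbitrarily close to it.

*Step 1: Every limiting point is feasible.* Let $f=\max_{i\ge1}J_i$ and fix $\delta>0$. Both updates satisfy
$$\max_{i\ge1}\bar J_{i,t}(\bar\theta_t)\le\max\Big(0,\ \min_{\Theta}\max_{i\ge1}\bar J_{i,t}\Big).$$
Suppose that $f(\theta_t)\ge\delta$. By (22) with a small fixed $\tau>0$, the right side is at most $f(\theta_t)-\tau\delta/2+o(1)$. By (23), $f(\theta_{t+1})\le f(\theta_t)-\beta_t\tau\delta/4$ for large $t$. Since $\sum\beta_t=\infty$ and the steps tend to zero, $\limsup f(\theta_t)\le\delta$. This holds for every $\delta>0$.

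*Step 2: The optimum is a limiting point.* Suppose not. Then Step 1 and compactness give $\liminf J_0(\theta_t)>J_0(\theta^*)$. Choose a strictly feasible $\theta^\circ$ with $J_0(\theta^\circ)<\liminf J_0(\theta_t)$.

For a small fixed $\tau>0$ and all large $t$, the point in (22) is feasible for the objective update. Its surrogate objective is at most $J_0(\theta_t)-c'$ for some $c'>0$. Then (23) forces $J_0(\theta_t)\to-\infty$, which is impossible. ∎
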